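# Dimension-Free Distributed Learning: Vectors versus Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear models bounded in dual $\ell_p/\ell_q$ norms, $2\le q<\infty$, can be learned from $N$ examples with excess risk $O(N^{-1/2})$ in any dimension. The same holds for matrices under Schatten norms. We ask whether this rate survives when the examples are spread over $m$ machines and communication may not grow with the dimension.

For vectors it does, and $\tilde\Theta(Nm^{\max\{1,q/2-1\}})$ bits are necessary and sufficient. For matrices with $q>2$ it does not. With one example per machine, the best rate under dimension-free communication is $\Theta(N^{-1/q})$, and the centralized rate requires communication polynomial in the dimension. For general norms, we show that dimension-free communication allows vanishing excess risk if and only if the space is uniformly curved in the sense of Pisier. All lower bounds hold for interactive protocols and arbitrary predictors.

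## 1 Introduction

A learner observes $N$ independent examples $(x,y)$ from an unknown distribution. The features $x$ lie in the unit ball $B_X$ of a normed space $X$. The risk of a predictor $h$ is $L(h)=\mathbb E\,\phi(h(x),y)$, where $\phi$ is convex and $1$-Lipschitz in its first argument. The learner competes with the linear predictors of norm at most one, so its *excess risk* is
$$\mathbb E L(\hat h)-\inf_{w\in B_{X^*}}L(\langle w,\cdot\rangle).$$
In the distributed problem, each of $m$ machines holds $n=N/m$ examples, and we count the bits they exchange.

For many norms the number of examples needed does not depend on the dimension $d$. This paper studies the corresponding question for bits:

> *If a model can be learned from a dimension-free number of examples, can it be learned equally well with a dimension-free number of bits?*

### 1.1 Dimension-Free Communication for Linear Models?

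Throughout, $q\ge2$ and $1/p+1/q=1$. Let $S_q^d$ denote the $d\times d$ matrices with the Schatten $q$-norm. For fixed $q<\infty$, the centralized minimax excess risk is $\Theta(N^{-1/2})$ for both $X=\ell_q^d$ and $X=S_q^d$ (Kakade et al., 2012).

Acharya, De Sa, Foster and Sridharan (2019) posed the problem of matching the $\ell_p/\ell_q$ rate with $\mathrm{poly}(N,m,\log d)$ bits. They solved it for $q=2$ and showed that it is impossible for $q=\infty$. For intermediate $q$, their algorithm competes only with the smaller $\ell_1$ ball. Its matrix version competes with the nuclear-norm ball and uses communication linear in $d$. We treat the full dual balls, for every intermediate $q$.

### 1.2 Contributions

- **Vectors (Theorem 2).** For $\ell_p/\ell_q$ models in high dimension, the centralized rate costs $\tilde\Theta(Nm^{\max\{1,q/2-1\}})$ bits, for every $m$. The upper bound has no dependence on $d$. The exponent of $m$ equals one up to $q=4$ and grows thereafter.
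- **Matrices (Theorem 3).** For $S_p/S_q$ models with $q>2$ and $m=N$, the best rate with $\mathrm{poly}(N,\log d)$ bits is $\Theta(N^{-1/q})$. The centralized rate requires $\Omega(d^{1-1/\lceil q/2\rceil}/N^5)$ bits.
- **General norms (Theorem 1).** Vanishing excess risk is possible with dimension-free communication exactly when $X$ is uniformly curved.

The spaces $\ell_q$ and $S_q$ have the same type and cotype, and their moduli of convexity and smoothness have the same order. These quantities govern statistical and online learning. Our results show that they do not determine the rates of distributed learning.

### 1.3 Related Work

The closest work is Acharya et al. (2019), from which we take serial mirror descent and Maurey sparsification of the output. Mayekar and Tyagi (2020) show that optimization over $\ell_p$ balls, $p\le2$, needs nearly $d$ bits per gradient. We avoid this barrier by predicting improperly, as does the Euclidean protocol of Acharya et al. Our vector sketches draw on level sets (Indyk and Woodruff, 2005), sparse random projections (Kane and Nelson, 2014) and precision sampling (Andoni et al., 2011). The vector lower bound builds on the hide-and-seek problem of Shamir (2014) and on the data-processing arguments of Braverman et al. (2016) and Acharya, Canonne, Sun and Tyagi (2020).

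The factorization norm $\gamma_2$ was linked to communication by Linial and Shraibman (2009), and to noninteractive private learning by Daniely and Feldman (2019) and Edmonds et al. (2022). Theorem 1 combines this duality with the theory of Pisier (2010).

Li and Woodruff (2016) prove streaming lower bounds for Schatten norms. Arunachalam et al. (2023) prove a two-party lower bound for traces of products of unitaries. Our matrix bound needs a statement about many parties holding i.i.d. examples. We prove it with a sampling inequality in the spirit of Klartag and Regev (2011), which we derive from Gaussian concentration.

## 2 General Norms: Basic Results

### 2.1 Preliminaries

The machines share a random string and write at most $B$ bits in total on a public board. The output $\hat h$ is determined by the transcript and the string, and may be any function on $B_X$. A protocol is *serial* if the machines speak once each, in order. Our lower bounds allow arbitrary interaction and use the absolute loss $\phi(a,y)=|a-y|$.

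Once the randomness is fixed, there are at most $2^B$ transcripts, and the inputs producing a given transcript form a product set, called a *rectangle*.

We assume $N\ge2$. Constants $c,C$ may change between occurrences. The notation $\tilde O,\tilde\Omega$ hides constants and powers of $\log N$ that may depend on $q$. It never hides a dependence on $d$.

### 2.2 Lazy Mirror Descent

Our main algorithm represents a predictor as a sum of blocks and communicates different blocks at different frequencies. On $\mathbb R^D$ write
$$[u,\psi]=\frac1D\sum_ku_k\psi_k,\qquad |u|_r=\Big(\frac1D\sum_k|u_k|^r\Big)^{1/r},\qquad r'=\frac r{r-1}.$$

> **Algorithm 1 (Lazy Mirror Descent).**
>
> **Input:** For each block $j$, a feature map $\psi_j:B_X\to[-\Lambda,\Lambda]^{D_j}$, an exponent $r_j\ge2$, a radius $U_j$, a step size $\eta_j$ and a period $k_j\in[m]$.
>
> Let $F_j(\theta)=\max\{[\theta,v]-\frac12|v|_{r_j'}^2:|v|_{r_j'}\le U_j\}$. For each $j$, divide the machines into consecutive groups of size $k_j$, the last possibly shorter. Choose a uniformly random *speaker* in every group but the last.
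>
> Each machine in turn does the following, for all blocks $j$.
> 1. Set $\theta_j$ to the vector announced by the previous group for block $j$, or to $0$ in the first group.
> 2. For each local example $(x,y)$, let $v_j=\nabla F_j(\theta_j)$ and $h=\sum_j[v_j,\psi_j(\cdot)]$. Choose $a\in\partial\phi(h(x),y)$ and set $\theta_j\gets\theta_j-\eta_ja\psi_j(x)$.
> 3. Round $\theta_j$ coordinatewise and without bias to $\eta_j\mathbb Z^{D_j}$. Announce it if this machine is the speaker for block $j$.
>
> **Output:** At one uniformly random step out of the $N$, the active machine announces a Maurey sparsification of $h$ with $\lceil N\Lambda^2\rceil$ terms.

**Lemma 1.** *Let the maps $\psi_j$ be drawn using shared randomness, with $\mathbb E|\psi_j(x)|_{r_j}^2\le R_j^2$ for all $x$, where $R_j,\Lambda\ge1$. Suppose that for each $w\in B_{X^*}$ this randomness also determines vectors $u_j$ with $|u_j|_{r_j'}\le U_j$ and*
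$$\mathbb E\Big|\sum_j[u_j,\psi_j(x)]-\langle w,x\rangle\Big|\le\varepsilon\quad\text{for all }x\in B_X.$$
*With suitable step sizes, Algorithm 1 has excess risk at most $\varepsilon+3\sum_jU_jR_j\sqrt{k_jr_j/N}$. Its communication is*
$$O\Big(\Big(N\Lambda^2+\sum_{j:k_j<m}\frac{mD_j}{k_j}\Big)\log\Big(N\Lambda\sum_jD_j\Big)\Big).$$

### 2.3 Uniformly Curved Spaces

For a finite real matrix $T$, let $|T|$ be its entrywise absolute value and $\|T\|$ its spectral norm. Following Pisier (2010), for $0<\eta\le 1$ define
$$\Delta_X(\eta)=\sup\big\{\|T\|_{\ell_2(X)\to\ell_2(X)}:\ \||T|\|\le1,\ \|T\|\le\eta\big\}.$$
The space $X$ is *uniformly curved* if $\Delta_X(\eta)\to0$ as $\eta\to0$.

**Theorem 1.** *Let $X\neq\{0\}$ be finite-dimensional.*

*(a) There is a serial protocol with $\tilde O(mN)$ bits and excess risk $O(\Delta_X(N^{-1/2}))$.*

*(b) For all $m,n,\eta$, every $B$-bit protocol has worst-case excess risk at least $\frac12\Delta_X(\eta)-2^{B/2}\eta$.*

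*Consequently, a Banach space is uniformly curved if and only if, for every $\varepsilon>0$, a single choice of $(m,n,B)$ permits excess risk $\varepsilon$ on all of its finite-dimensional subspaces.*

An admissible $T$ has norm at most $1$ on $\ell_2(S_\infty)$ and at most $\eta$ on $\ell_2(S_2)$. Complex interpolation gives $\Delta_{S_q}(\eta)\le\eta^{2/q}$, and the same bound holds for the subspace $\ell_q$. Theorem 1 therefore gives excess risk $O(N^{-1/q})$ for both spaces. We show next that this rate can be improved for vectors and cannot be improved for matrices.

## 3 $\ell_p/\ell_q$-Bounded Models

**Theorem 2.** *Fix $2\le q<\infty$ and let $X=\ell_q^d$.*

*(a) For all $d,m,n$, there is a serial protocol with excess risk $O_q(N^{-1/2})$ and communication*
$$\tilde O\big(Nm^{\max\{1,\,q/2-1\}}\big).$$

*(b) Fix $K\ge1$. If $N$ is sufficiently large and $d\ge Nm^{q/2-1}$, every protocol with worst-case excess risk at most $K/\sqrt N$ uses $\tilde\Omega_K(Nm^{\max\{1,\,q/2-1\}})$ bits.*

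**Proof sketch.** We split $\langle w,x\rangle$ according to the relative sizes of $|w_i|^p$ and $|x_i|^q$. A block contributing at most $\delta$ can be sketched in about $N\delta^{2-q}$ dimensions while keeping its statistical complexity near $\delta$. It then needs to be announced only about $m\delta^2$ times, and never if $\delta\ll m^{-1/2}$. Its cost is thus about $mN\delta^{4-q}$. For $q<4$ the blocks with $\delta\approx1$ dominate, and for $q>4$ those with $\delta\approx m^{-1/2}$ do. The lower bound realizes these two extremes with a dense and a sparse planted signal.

The predictor in Theorem 2(a) is nonlinear. With a larger polynomial number of bits, the output can be linear and the machines can work in parallel.

**Proposition 1.** *For $2<q<\infty$, there is a protocol for $\ell_q^d$ in which all machines speak simultaneously, the output is a $3N$-sparse linear predictor, and the excess risk is $O_q(N^{-1/2})$. Its expected communication is $\tilde O(N^{2+q/2})\log(2d)$.*

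## 4 $S_p/S_q$-Bounded Models: Impossibility

The vector protocols rely on all machines sampling the same coordinates. For matrices, the useful basis can be hidden from every machine.

**Theorem 3.** *For each integer $s\ge1$ there are $c,C>0$ such that the following holds. Let $X=S_q^d$, $m=N$ and $d\ge CN^s$. If*
$$B+\log d\le c\,d^{s/(s+1)}/N^5,$$
*then every $B$-bit protocol has worst-case excess risk at least $cN^{-s/q}$.*

Take $s=1$ together with Theorem 1(a), and then take $s=\lceil q/2\rceil-1$.

**Corollary 1.** *Fix $2<q<\infty$ and let $m=N$. The best excess risk attainable in all dimensions with $\mathrm{poly}(N,\log d)$ bits is $\Theta(N^{-1/q})$. For large $N$ and $d\ge N^{C_q}$, excess risk $O(N^{-1/2})$ requires $\Omega(d^{1-1/\lceil q/2\rceil}/N^5)$ bits.*

The proof rests on an invariance principle. Let $d$ be even and let $\nu$ be a distribution on $\{\pm1\}^P$. Independently draw a uniform orthonormal frame $v_1,\dots,v_{d/2}$ in $\mathbb R^d$, standard Gaussian vectors $u_1,\dots,u_{d/2}\in\mathbb R^d$, and sign vectors $\xi^1,\dots,\xi^{d/2}\sim\nu$. Party $l\in[P]$ receives the matrix $Z_l$ defined by
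$$Z_lv_i=\frac{\xi^i_lu_i+G_lv_i}{\sqrt2},\qquad Z_l=G_l\ \text{ on }\{v_1,\dots,v_{d/2}\}^\perp,\tag{1}$$
where the $G_l$ are independent standard Gaussian matrices. Each $Z_l$ on its own is standard Gaussian.

**Theorem 4.** *Suppose that $\mathbb E_\nu\prod_{l\in J}\xi_l=\mathbb E_{\nu'}\prod_{l\in J}\xi_l$ whenever $|J|<k$. For every $B$-bit protocol, the transcripts under $\nu$ and $\nu'$ have total variation distance at most*
$$d\Big(\frac{CP^5(B+\log d)}d\Big)^{k/2}+\frac1d .$$

**Proof sketch.** There are three steps.

- *Sampling.* Conditioning a Gaussian matrix on an event of probability $e^{-b}$ changes its noisy action on a random direction by only about $\sqrt{b/d}$. This holds in high moments as well.
- *Replacement.* As in Lindeberg's method, we switch the $\xi^i$ from $\nu$ to $\nu'$ one at a time. On a large rectangle, the terms that change contain at least $k$ small factors. This proves Theorem 4.
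- *Planting.* We choose $\nu$ to have uniform low-order marginals and mass about $N^{-s}$ on the all-ones vector. The corresponding directions give a predictor with margin about $N^{-s/q}$. By Theorem 4, a short protocol cannot distinguish a new example from its negative.

## 5 Discussion

Three questions remain open.

- What is the best dimension-free rate for Schatten models when each machine holds many examples?
- Is the exponent of $d$ in Corollary 1 tight?
- Theorem 1 identifies the norms for which dimension-free communication gives vanishing excess risk. Which norms allow the centralized rate?

## Appendix A. Proofs from Section 2

All of our lower bounds use one inequality. Given a predictor $h$ and $t>0$, let $g$ be $h/t$ clipped to $[-1,1]$. Then for $\sigma=\pm1$,
$$|h(x)-t\sigma|\ge t(1-\sigma g(x)).\tag{2}$$

### A.1 Proof of Lemma 1

Fix $w$ and a block, and omit the index $j$. The function $\frac12|\cdot|_{r'}^2$ is $\frac1{r-1}$-strongly convex in $|\cdot|_{r'}$ (Ball et al., 1994). Hence
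$$F(\theta+\zeta)\le F(\theta)+[\nabla F(\theta),\zeta]+\tfrac r2|\zeta|_r^2.$$
The potential $\Phi(\theta)=F(\theta)-[\theta,u]+\frac12|u|_{r'}^2$ is nonnegative, and $\Phi(0)\le U^2/2$. A step from $\theta$ to $\theta^+$ satisfies
$$a[v-u,\psi(x)]\le\frac{\Phi(\theta)-\Phi(\theta^+)}\eta+\frac{\eta r}2|\psi(x)|_r^2.$$
Rounding increases the expected potential by at most $r\eta^2/2$. So the expected sum of the left side over one machine is at most
$$\mathbb E\big(\Phi(\text{start})-\Phi(\text{end})\big)/\eta+\eta rnR^2.$$

All machines in a group have the same start. The choice of the group's speaker affects nothing computed within that group, in any block. The expected potential at the next group's start therefore equals the group average of the expected final potentials. In the last group we discard the final potentials, which are nonnegative. The sum over all machines telescopes to at most
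$$\frac{kU^2}{2\eta}+\eta rNR^2=UR\sqrt{2krN}\qquad\text{for }\eta=\frac UR\sqrt{\frac k{2rN}}.$$

Sum over the blocks and use convexity of $\phi$. Each example is independent of the predictor used on it, so the predictor at a random step has expected risk at most
$$L(\langle w,\cdot\rangle)+\varepsilon+\sum_jU_jR_j\sqrt{2k_jr_j/N}.$$

Let $\bar U=\sum_jU_j$. This predictor is $\bar U$ times a convex combination of $0$ and the signed coordinates of the $\psi_j$. Maurey sparsification replaces the combination by the average of $\lceil N\Lambda^2\rceil$ samples from it. At every $x$ the expected error is at most $\bar U/\sqrt N$, which gives the risk bound.

Block $j$ is announced $\lceil m/k_j\rceil-1$ times. Each announcement is $\eta_j$ times an integer vector with entries of size at most $N\Lambda+m$. This gives the communication bound. ∎

### A.2 Proof of Theorem 1

**(a)** Put $\eta=N^{-1/2}$ and $\Delta=\Delta_X(\eta)$, and note that $\Delta\ge\eta$. Take finite $\eta$-nets $(w_i)$ of $B_{X^*}$ and $(x_j)$ of $B_X$. Recall that $\gamma_2(M)$ is the least value of $\max_i\|f_i\|_2\max_j\|f'_j\|_2$ over Euclidean factorizations $M_{ij}=\langle f_i,f'_j\rangle$. Let
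$$\mathcal C=\{M_1+M_2:\ \max_{ij}|(M_1)_{ij}|\le1,\ \gamma_2(M_2)\le1/\eta\}.$$

A matrix $\nu$ in the polar of $\mathcal C$ has $\sum|\nu_{ij}|\le1$ and $\gamma_2^*(\nu)\le\eta$. By Proposition 1.2 of Pisier (2010), these conditions give factorizations
$$\nu_{ij}=\lambda_ia_{ij}\mu_j=\lambda_i'b_{ij}\mu_j',$$
where $\lambda,\mu,\lambda',\mu'$ lie in the Euclidean unit ball, $\|a\|\le\eta$ and $\||b|\|\le1$. Set $\alpha_i=(\lambda_i^2+\lambda_i'^2)^{1/2}$ and $\beta_j=(\mu_j^2+\mu_j'^2)^{1/2}$. The matrix $T_{ij}=\nu_{ij}/(\alpha_i\beta_j)$, with $0/0=0$, is admissible in the definition of $\Delta$. Hence
$$\sum\nu_{ij}\langle w_i,x_j\rangle=\sum T_{ij}\langle\alpha_iw_i,\beta_jx_j\rangle\le2\Delta.$$
By the bipolar theorem, $(\langle w_i,x_j\rangle)\in2\Delta\,\mathcal C$. Rounding to the nets yields maps $f,f'$ into Euclidean space with
$$\|f(w)\|_2\le\Gamma:=2\Delta\sqrt N,\qquad\|f'(x)\|_2\le1,\qquad|\langle f(w),f'(x)\rangle-\langle w,x\rangle|\le4\Delta.$$

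Draw standard Gaussian vectors $g_1,\dots,g_N$. Let $\psi(x)_k$ be $\langle g_k,f'(x)\rangle$ clipped at $\Lambda=C\log N$, and let $u_k=\langle g_k,f(w)\rangle$. Replace $u$ by $0$ if $|u|_2>2\Gamma$, an event of probability at most $1/N$.

Before clipping and replacement, $[u,\psi(x)]$ is unbiased for $\langle f(w),f'(x)\rangle$ and has variance at most $2\Gamma^2/N$. The two modifications add $O(\Gamma/N)$ to the expected error. Apply Lemma 1 with one block, $r=2$, $k=R=1$, $U=2\Gamma$ and $\varepsilon=O(\Delta)$.

**(b)** Let $T$ be admissible. Choose nonnegative Euclidean unit vectors $\alpha,\beta$ and points $w_i\in B_{X^*}$, $x_j\in B_X$ such that, with $\nu_{ij}=\alpha_iT_{ij}\beta_j$,
$$\sum\nu_{ij}\langle w_i,x_j\rangle=\|T\|_{\ell_2(X)\to\ell_2(X)}.$$
Note that $\sum|\nu_{ij}|\le1$. Define a random triple $(i,j,\sigma)$ that equals $(i,j,\operatorname{sgn}\nu_{ij})$ with probability $|\nu_{ij}|/2$. With the remaining probability, draw $i\sim\alpha^2$, $j\sim\beta^2$ and a uniform sign independently. Then $\Pr(i)\ge\alpha_i^2/2$.

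Draw $i$, and let the data distribution be the conditional law of $(x_j,\sigma)$ given $i$. On average, $w_i$ has risk $1-\frac12\|T\|_{\ell_2(X)\to\ell_2(X)}$. For any fixed $g$ with $|g|\le1$,
$$\mathbb E_i\big(\mathbb E[\sigma g(x_j)\mid i]\big)^2=\sum_i\frac{\alpha_i^2}{4\Pr(i)}\Big(\sum_jT_{ij}\beta_jg(x_j)\Big)^2\le\eta^2.$$
For fixed shared randomness the protocol has at most $2^B$ possible outputs. The best of them has expected correlation at most $2^{B/2}\eta$ with $\sigma$. Apply (2) with $t=1$ and take the supremum over $T$.

The final assertion follows from (a) and (b), since $\Delta_X$ is the supremum of the moduli of the finite-dimensional subspaces of $X$. ∎

## Appendix B. Proofs from Section 3

Constants in this appendix may depend on $q$, and in B.2 also on $K$.

### B.1 Proof of Theorem 2(a)

The case $q=2$ follows from Theorem 1, so assume $p<2<q$.

**Levels.** Give $\Omega=[d]\times(0,1]$ the product of counting measure and Lebesgue measure. Define
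$$\chi_x(i,t)=\operatorname{sgn}(x_i)\mathbf 1\{t\le|x_i|^q\},\qquad f(i,t)=w_it^{-1/p}/q.$$
Then $\int f\chi_x=\langle w,x\rangle$. The support of $\chi_x$ has measure at most $1$, and $\{|f|>\lambda\}$ has measure at most $\lambda^{-p}$.

Let $f_0=f\mathbf 1\{|f|\le1\}$, and for $j\ge1$ let $f_j=f\mathbf 1\{2^{(j-1)/p}<|f|\le2^{j/p}\}$. For $j\ge1$ the support of $f_j$ has measure at most $2^{1-j}$. Also $\|f_0\|_2^2\le2/(2-p)$. With $\delta_j=2^{-j/q}$, it follows that for all $j\ge0$,
$$\Big|\int f_j\chi_x\Big|\le2\delta_j,\qquad\|f_j\|_2^2\le C2^j\delta_j^2.\tag{3}$$
We discard the levels above $J=\lceil\frac q2\log_2N\rceil$, at a total error of $O(N^{-1/2})$.

**Sketches.** For $j\le J$ set
$$D_j=\lceil N2^j\delta_j^2(j+1)^4\rceil,\qquad r_j=j+2.$$
For each block, draw $D_j$ independent unit-rate Poisson processes on $\Omega$, and attach an independent uniform sign to every point. Let $A_k(g)$ be the signed sum of a function $g$ over the $k$th process. Let $\psi_j(x)_k$ be $A_k(\chi_x)$ clipped at $\Lambda=C\log N$, and let $\tilde u_j=(A_k(f_j))_k$.

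The variable $|A_k(\chi_x)|$ is dominated by a Poisson variable of mean $1$. We may therefore take $R_j=Cr_j$. The moment formulas for Poisson sums give $\mathbb EA_k(f_j)A_k(\chi_x)=\int f_j\chi_x$ and
$$\mathbb EA_k(f_j)^2A_k(\chi_x)^2=\int f_j^2\chi_x^2+\|f_j\|_2^2\|\chi_x\|_2^2+2\Big(\int f_j\chi_x\Big)^2\le4\|f_j\|_2^2.$$
By Cauchy–Schwarz, clipping adds expected error at most $C\|f_j\|_2e^{-\Lambda}$. Hence
$$\mathbb E\Big|[\tilde u_j,\psi_j(x)]-\int f_j\chi_x\Big|\le\frac C{(j+1)^2\sqrt N}.\tag{4}$$

**Weight norms.** For $j\ge1$, let $n_k$ count the points of the $k$th process in the support of $f_j$. Then $\mathbb En_k^2\le4\cdot2^{-j}$ and $\mathbb En_k^4\le30\cdot2^{-j}$. By Chebyshev's inequality, the average of the $n_k^2$ is at most $8\cdot2^{-j}$, except with probability $C2^j/D_j$. Since $|A_k(f_j)|\le2^{j/p}n_k$ and $r_j'\le2$, on this event
$$|\tilde u_j|_{r_j'}\le2^{j/p}(8\cdot2^{-j})^{1/r_j'}\le16\delta_j.$$
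For $j=0$ we have $\mathbb EA_k(f_0)^4\le C$, so $|\tilde u_0|_2\le C$ except with probability $C/D_0$.

Take $U_j=C\delta_j$. Let $u_j=\tilde u_j$ if $|\tilde u_j|_{r_j'}\le U_j$, and let $u_j=0$ otherwise. By (3), this adds at most
$$2\delta_j\min\{1,C2^j/D_j\}\le C\delta_j\sqrt{2^j/D_j}$$
to the error, so (4) holds for $u_j$ as well. Lemma 1 thus applies with $\varepsilon=O(N^{-1/2})$.

**Periods.** Let $k_j=\min\{m,\lceil\delta_j^{-2}(j+1)^{-7}\rceil\}$. Then
$$\sum_jU_jR_j\sqrt{k_jr_j}\le C\sum_j\big(\delta_j(j+1)^{3/2}+(j+1)^{-2}\big)\le C,$$
which proves the risk bound. If $k_j<m$, then $\delta_j^{-2}\le m(j+1)^7$, and
$$mD_j/k_j=\tilde O(mN\delta_j^{4-q})=\tilde O\big(mN\max\{1,m^{q/2-2}\}\big).$$
There are $O(\log N)$ blocks, so the communication bound follows. ∎

### B.2 Proof of Theorem 2(b)

We use two facts about the uniform measure on the cube (Boucheron et al., 2013, Sections 5.1–5.2). Write $\theta^i$ for $\theta$ with coordinate $i$ flipped.

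- For $f\ge0$, $\operatorname{Ent}(f)\le\frac12\sum_i\mathbb E\big(\sqrt{f(\theta)}-\sqrt{f(\theta^i)}\big)^2$.
- If $\mathbb EF=0$ and $\sum_i(F(\theta)-F(\theta^i))^2\le V$ everywhere, then $\log\mathbb Ee^{\lambda F}\le\lambda^2V/4$. Consequently $\mathbb E_QF\le\sqrt{V\,\mathrm{KL}(Q\|\mathrm{Unif})}$ for every $Q$.

**Instances.** Choose integers $M\ge4$ and $\rho\ge2$ with $k=\rho M\le Nm^{q/2-1}$ and
$$t:=2\rho^{-1/q}M^{-1/2}\ge8K/\sqrt N.\tag{5}$$
Put $\alpha=M^{-1/2}$. For $v\in\{0,\pm1\}^k$, let $z\in\{\pm1\}^k$ have independent coordinates with mean $\alpha v$, and let $\sigma$ be an independent uniform sign. An example is $(x,y)=(k^{-1/q}\sigma z,\ t\sigma)$.

Draw $v$ uniformly among vectors with exactly $M$ nonzero entries. For $w=M^{-1/p}v$, the variable $\sigma\langle w,x\rangle$ has mean $t/2$ and variance at most $t^2/4$. Thus $w$ has risk at most $t/\sqrt2\le3t/4$. By (2) and (5), the clipped output satisfies $\mathbb E\sigma g(x)\ge1/8$.

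Fix the protocol's randomness and the training signs $\sigma$ so that this inequality still holds. Let $\Pi$ be the transcript, $P_v$ its law, and $I=I(v;\Pi\mid\operatorname{supp}v)$.

**The transcript must be informative.** For fixed $g$, the quantity $F(v)=\mathbb E\sigma g(x)$ is the mean of an odd function $\bar g(z)\in[-1,1]$. So $F$ is odd in $v$. Flipping a nonzero $v_i$ changes $F$ by $2\alpha|\operatorname{Cov}(\bar g,z_i)|/(1-\alpha^2)$. By Bessel's inequality, the squared changes sum to at most $4\alpha^2/(1-\alpha^2)\le6/M$. Applying the second fact for each support and transcript, and then Jensen's inequality, gives
$$I\ge M/384.\tag{6}$$

**Information is expensive.** Let $\tau^2=C_1(n/M)\log N$ for a large constant $C_1$, and suppose $\tau\le1/2$. We claim that for every $v'$ and either sign,
$$\sum_{i\notin\operatorname{supp}v'}\mathrm{KL}(P_{v'}\|P_{v'\pm e_i})\le4\tau^2B+1.\tag{7}$$
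Work under $v'$. Let $Z_{li}\in\{\pm1\}^n$ list coordinate $i$ of the vectors $z$ on machine $l$. Put
$$\lambda_{li}=\prod_{a=1}^n(1\pm\alpha Z_{li,a}),\qquad R_{li}=\mathbb E[\lambda_{li}\mid\Pi].$$
By the rectangle property, the likelihood ratio of the transcript is $\prod_lR_{li}$. Since $\mathbb ER_{li}=1$, the $i$th divergence equals $\sum_l\mathbb E(R_{li}-1-\log R_{li})$.

For $R>0$ we have $R-1-\log R\le(R-1)^2+\log_+\frac1{2R}$, and the last function is convex. Let $\lambda'_{li}$ be $\lambda_{li}$ clipped to $[1-\tau,1+\tau]$. Pinsker's inequality gives $\operatorname{Var}(\mathbb E[\lambda_{li}'\mid\Pi])\le2\tau^2I(Z_{li};\Pi)$. With Jensen's inequality, this yields
$$\mathbb E(R_{li}-1-\log R_{li})\le4\tau^2I(Z_{li};\Pi)+2\mathbb E(\lambda_{li}-\lambda_{li}')^2+\mathbb E\log_+\frac1{2\lambda_{li}}.$$
By Hoeffding's inequality for $\log\lambda_{li}$, clipping occurs with probability at most $2N^{-cC_1}$. Both $\mathbb E\lambda_{li}^4$ and $\mathbb E\log^2\lambda_{li}$ are bounded by absolute constants. By Cauchy–Schwarz, the last two terms therefore sum to at most $1$ over the $mk\le N^{1+q/2}$ pairs $(l,i)$. The $Z_{li}$ are independent, so $\sum I(Z_{li};\Pi)\le H(\Pi)\le B$. This proves (7).

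Apply the first fact to $P_v(\pi)$ as a function of the signs of $v$, and sum over transcripts $\pi$. Let $v_{-i}$ be $v$ with entry $i$ set to zero. Using the Hellinger triangle inequality through $P_{v_{-i}}$, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$, we obtain
$$I\le2\,\mathbb E\sum_{i\in\operatorname{supp}v}\mathrm{KL}(P_{v_{-i}}\|P_v)\le\frac{2M}{k-M+1}(4\tau^2B+1).$$
The last step uses (7): for a uniformly chosen $i\in\operatorname{supp}v$, given $v_{-i}$, the deleted position is uniform among $k-M+1$ choices and its sign is uniform. Since $k-M\ge k/2$, comparison with (6) gives, for $M\ge4C_1n\log N$,
$$B\ge\frac{c\rho M^2}{n\log N}.\tag{8}$$

**Parameters.** First take $\rho=2$ and $M=\lfloor N/(32K^2)\rfloor$. If $m\le C\log N$, then $B\ge I\ge cN$ by (6), and the theorem follows. Otherwise (8) applies and gives $B\ge cmN/\log N$.

In the latter case, also take
$$M=\lceil4C_1n\log N\rceil,\qquad\rho=\big\lfloor(N/(16K^2M))^{q/2}\big\rfloor.$$
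Then (8) gives $B\ge cN(m/\log N)^{q/2-1}$. Both choices satisfy (5), $\rho\ge2$ and $k\le Nm^{q/2-1}$. ∎

### B.3 Proof of Proposition 1

Draw shared independent uniform variables $U_i\in(0,1)$. Put $c_i=(N/U_i)^{1/q}$ and $\tilde x_i=c_ix_i$. Then
$$\mathbb E\,\#\{i:|\tilde x_i|>\lambda\}\le N\lambda^{-q}.\tag{9}$$
Let $\mathcal V$ consist of the sums $a+b$ in which

- $\|a\|_p\le1$, and every nonzero entry has $|a_i|^p\ge1/N$;
- $b$ is $2N$-sparse, and $|b_i|\le c_i/N$.

Each $v\in\mathcal V$ is $3N$-sparse. Since $|a_i|/c_i\le|a_i|^p$, it also satisfies $\sum_i|v_i|/c_i\le3$.

**Approximation.** Given $w$, let $\pi_i=N|w_i|^p$. Keep the entries with $\pi_i\ge1$ as $a$. For the other nonzero entries set $b_i=w_i\mathbf 1\{U_i\le\pi_i\}/\pi_i$. Then $a+b\in\mathcal V$ except with probability $e^{-N/3}$, and on that event we use $0\in\mathcal V$. The estimate $\langle a+b,x\rangle$ is unbiased. By Hölder's inequality its variance is at most $N^{-1}\sum|w_i|^{2-p}x_i^2\le1/N$. So restricting to $\mathcal V$ costs $O(N^{-1/2})$ in expectation.

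**Estimation.** An $\ell_{r'}$ ball of radius $U$ has Rademacher complexity at most $U\sqrt{r\,\mathbb E\|x\|_r^2/N}$ for $r\ge2$ (Kakade et al., 2012). Taking $r=q$ handles the component $a$.

For $b$, note that $\|(b_i/c_i)_i\|_{r'}\le2N^{-1/r}$. Split $\tilde x=\tilde x'+\tilde x''$ into its entries of magnitude above $1$ and the rest. By (9), $\mathbb E\|\tilde x'\|_2^2\le CN$ and $\mathbb E\|\tilde x''\|_{2q}^{2q}\le CN$. Taking $r=2$ and $r=2q$ shows that $\mathcal V$ has expected Rademacher complexity $O(N^{-1/2})$.

**Protocol.** For each example, its machine rounds $\tilde x$ toward zero to multiples of $N^{-1/2}$ and sends the nonzero entries. These determine every $\langle v,x\rangle$, $v\in\mathcal V$, to within $3N^{-1/2}$. The machine also sends $\phi(\cdot,y)-\phi(0,y)$ on $[-3\|\tilde x\|_\infty,3\|\tilde x\|_\infty]$ to accuracy $N^{-1/2}$, using $O(1+\sqrt N\|\tilde x\|_\infty)$ bits.

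The output minimizes the resulting approximate empirical risk over $\mathcal V$. Symmetrization and contraction give the risk bound, and (9) gives the communication bound. ∎

## Appendix C. Proofs from Section 4

### C.1 A Sampling Inequality

Let $\gamma$ be the standard Gaussian measure on $d\times d'$ matrices. Let $u\sim\mathcal N(0,I_d)$, and let $v$ be an independent uniform unit vector in $\mathbb R^{d'}$. Write $\gamma_{u,v}$ for the law of a matrix $Y$ with $Yv\sim\mathcal N(u/\sqrt2,I_d/2)$ whose restriction to $v^\perp$ is independent and standard Gaussian. Then $\mathbb E_u\gamma_{u,v}=\gamma$.

**Lemma 2.** *Let $r\ge2$, $b\ge\max\{1,\log d'\}$ and $r^3b\le cd'$. If $\gamma(A)\ge e^{-b}$, then $\varphi_A(u,v)=\gamma_{u,v}(A)/\gamma(A)$ satisfies*
$$\|\varphi_A-1\|_{L_r}\le C\sqrt{r^3b/d'}.$$

**Proof.** The joint law of $(u,v,Y)$ has a second description: draw $Y\sim\gamma$, $v$ and $g\sim\mathcal N(0,I_d)$ independently, and set $u=(Yv+g)/\sqrt2$. For a set $S$ of pairs $(u,v)$ with probability $\beta>0$, define
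$$F(Y)=\Pr\nolimits_{v,g}\big(((Yv+g)/\sqrt2,\,v)\in S\big),\qquad\ell(Y)=\log\frac e{F(Y)}\ge1.$$
The function $F$ is smooth and positive. By Bayes' rule,
$$\mathbb E_\gamma F=\beta,\qquad\mathbb E_\gamma[F\mid A]=\mathbb E[\varphi_A\mathbf 1_S].\tag{10}$$

*Step 1: $\log\ell$ is $4/\sqrt{d'}$-Lipschitz.* Let $M$ have Frobenius norm $1$. Differentiating the density of $g$ gives $\partial_MF=\mathbb E[\mathbf 1_S\langle g,Mv\rangle]$.

For $a\ge2$, each coordinate of $v$ has $L_a$ norm at most $\sqrt{a/d'}$. The singular value decomposition of $M$ and Minkowski's inequality in $L_{a/2}$ give the same bound for $\|Mv\|_2$. Hence $\|\langle g,Mv\rangle\|_{L_a}\le a/\sqrt{d'}$. Hölder's inequality with $a=2\ell(Y)$ yields
$$|\partial_MF|\le F^{1-1/a}\frac a{\sqrt{d'}}\le\frac{4F\ell}{\sqrt{d'}}.$$
Since $|\partial_M\log\ell|=|\partial_MF|/(F\ell)$, the claim follows.

*Step 2: comparing the two means in (10).* Assume $\beta\ge e^{-2rb}$. Let $\ell_0$ be a median of $\ell$, and put $\theta_0=4\sqrt{8rb/d'}\le1/2$. By Gaussian concentration, $|\log(\ell/\ell_0)|\le\theta_0$ outside a set of $\gamma$-measure at most $2e^{-4rb}$. Under both $\gamma$ and $\gamma(\cdot\mid A)$, this exceptional set has probability at most
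$$\zeta=2e^{b-4rb}\le\theta_0\beta.$$
Outside it we have $F_-\le F\le F_+$, where $F_\pm=\exp(1-e^{\mp\theta_0}\ell_0)$.

From $\beta\le F_++\zeta$ we get $F_+\ge\beta/2$. Therefore $\zeta\le2\theta_0F_+$ and $e^{-\theta_0}\ell_0\le2\log(e/\beta)$. Both means in (10) lie in the interval $[(1-\theta_0)F_-,\,(1+2\theta_0)F_+]$. The logarithm of the ratio of its endpoints is at most
$$2(e^{2\theta_0}-1)\log(e/\beta)+4\theta_0\le12\theta_0\log(e/\beta).$$
With $\theta=12\theta_0$, we conclude that
$$\big|\log\mathbb E[\varphi_A\mid S]\big|\le\theta\log(e/\beta)\quad\text{whenever }\beta\ge e^{-2rb}.\tag{11}$$

*Step 3: moments.* Applying (11) to the sets $\{\log\varphi_A>t\}$ and $\{\log\varphi_A<-t\}$ gives
$$\Pr(|\log\varphi_A|>t)\le2e^{-2rb}+2e^{1-t/\theta}.$$
We also have $|\varphi_A-1|\le\min\{e^b,\,e^{|\log\varphi_A|}-1\}$, and $r\theta\le1/2$ when $c$ is small. Let $\Xi$ be a standard exponential variable. Integrating the tail bound gives
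$$\mathbb E|\varphi_A-1|^r\le2e^{-rb}+2e\,\mathbb E(e^{\theta\Xi}-1)^r\le2e^{-rb}+4e\,(2\theta)^rr!.$$
Since $e^{-b}\le1/d'\le\theta$, the $L_r$ norm is at most $Cr\theta$. ∎

### C.2 Proof of Theorem 4

By convexity of total variation, we may assume that the protocol is deterministic. We may also assume $P\ge2$. Let $b=B+2\log d$. The assertion is trivial unless $P^5b/d$ is below a small constant, which we now assume.

Switch the laws of $\xi^1,\dots,\xi^{d/2}$ from $\nu$ to $\nu'$ one at a time. At step $i$, condition on $u_j,v_j,\xi^j$ and all $G_lv_j$ for $j\ne i$. The remaining input of party $l$ is the restriction $Y_l$ of $Z_l$ to $\{v_j:j\ne i\}^\perp$, a space of dimension $d'=d/2+1$.

The vector $v=v_i$ is uniform on the unit sphere of this space. Given $(u,v,\xi)=(u_i,v_i,\xi^i)$, the $Y_l$ are independent with laws $\gamma_{\xi_lu,v}$. Each $Y_l$ has marginal law $\gamma$. The transcripts partition these inputs into at most $2^B$ rectangles $\prod_lA_l$.

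*Small rectangles.* If $\gamma(A_l)<e^{-b}$ for some $l$, the rectangle has probability less than $e^{-b}$ under either law. All such rectangles together have probability at most $d^{-2}$.

*Large rectangles.* For any other rectangle, write $\varphi_{A_l}=e_l+o_l$, with $e_l$ even and $o_l$ odd in $u$. Lemma 2 with $r=P$ gives
$$\|o_l\|_{L_P}\le\tau,\qquad\|e_l\|_{L_P}\le1+\tau,\qquad\text{where }\tau=C\sqrt{P^3b/d}\le\frac1{2P}.$$
The probability of the rectangle is
$$\prod_l\gamma(A_l)\cdot\sum_{J\subseteq[P]}\mathbb E\Big[\prod_{l\in J}\xi_l\Big]\ \mathbb E_{u,v}\Big[\prod_{l\in J}o_l\prod_{l\notin J}e_l\Big].$$
Only terms with $|J|\ge k$ differ between $\nu$ and $\nu'$. By Hölder's inequality, the probability changes by at most
$$2\prod_l\gamma(A_l)\sum_{j\ge k}\binom Pj\tau^j(1+\tau)^{P-j}\le2e\,(P\tau)^k\prod_l\gamma(A_l).$$
The products $\prod_l\gamma(A_l)$ sum to at most $1$ over the rectangles. One step therefore changes the transcript by at most $e(P\tau)^k+d^{-2}$ in total variation. Summing over the $d/2$ steps proves the theorem. ∎

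### C.3 Proof of Theorem 3

By padding with zeros, we may assume that $d$ is even. Choose $H\ge8N$ such that $H+1\le32N$ is a power of two.

The BCH construction of Alon et al. (1986) gives a subgroup of $\{\pm1\}^H$ of size at most $2(H+1)^s$ whose uniform distribution $\nu$ has uniform marginals on every set of at most $2s+1$ coordinates. In particular, the all-ones vector has probability at least $\kappa=\frac12(32N)^{-s}$.

**Instances.** Draw $(u_i,v_i,\xi^i)_{i\le d/2}$ as in Section 4, with $\xi^i\sim\nu$. These variables specify the data distribution. Put
$$M=\lceil\kappa d/4\rceil,\qquad t=\frac{(M/d)^{1/q}}{9\sqrt2}\ge cN^{-s/q}.$$
To generate an example, draw a uniform index $a\in[H]$, a uniform sign $\sigma$ and a fresh Gaussian matrix $G$. Form $Z$ by (1), using the signs $\xi_a^i$. Set
$$x=\frac{\sigma Z}{3d^{1/2+1/q}}\mathbf 1\{\|Z\|\le3\sqrt d\},\qquad y=t\sigma.$$
Then $\|x\|_{S_q}\le1$. Averaged over the instance, $Z$ is standard Gaussian, so truncation has probability at most $e^{-d/2}$.

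**A good linear predictor exists.** Except with probability $O(1/(\kappa d))$, at least $M$ of the $\xi^i$ equal the all-ones vector. Let $I$ contain the first $M$ such indices, and put
$$W=\frac1{3\sqrt d\,M^{1/p}}\sum_{i\in I}u_iv_i^\top.$$
The sum has rank $M$, and its spectral norm is at most $3\sqrt d$ except with probability $e^{-d/2}$. When this bound holds, $\|W\|_{S_p}\le1$. For an untruncated example,
$$\frac{\sigma\langle W,x\rangle}t=\frac1{Md}\sum_{i\in I}\big(\|u_i\|_2^2+u_i^\top Gv_i\big).$$
The right side has mean $1$ and variance $3/(Md)$. On exceptional instances we use $W=0$. The loss is then $t$, as it is on truncated examples. Since $d\ge CN^s$, the average optimal risk is at most $t/8$.

**A short protocol cannot predict.** Let $g$ be the clipped output in (2). Give a test example the index $0$. Averaging over its sign shows that
$$\mathbb E\sigma_0g(x_0)=\mathbb E\bar g(Z_0),$$
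where $\bar g$ is an odd function with values in $[-1,1]$, determined by the transcript and the shared randomness. Add a party who holds $Z_0$ and finally announces a random sign with mean $\bar g(Z_0)$.

Condition on the training signs and on the indices $a_0,\dots,a_N$. The $P=N+1$ matrices then follow (1), with sign vectors distributed as $(\xi_{a_0},\dots,\xi_{a_N})$ for $\xi\sim\nu$. With probability at least $7/8$, the index $a_0$ differs from all the training indices. Suppose this is so.

Compare this law of the sign vectors with the law obtained by negating coordinate $0$. Monomials that omit coordinate $0$ have the same mean under both. A monomial of degree at most $2s+1$ that includes it reduces to a nonempty product of at most $2s+1$ distinct coordinates of $\xi$, so it has mean zero under both. Theorem 4 with $k=2s+2$ bounds the distance between the transcripts by
$$d\Big(\frac{CN^5(B+1+\log d)}d\Big)^{s+1}+\frac1d\le\frac18.$$

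By symmetry of $G_0$, negating coordinate $0$ of every sign vector has the same effect on the joint law as replacing $Z_0$ by $-Z_0$. This negates the mean of the final announced sign. Hence, conditionally, $|\mathbb E\bar g(Z_0)|\le1/8$.

Including the event of a repeated index gives $\mathbb E\sigma_0g(x_0)\le1/4$. By (2), the protocol's average risk is at least $3t/4$. Its average excess risk is therefore at least $5t/8$, and some instance has excess risk at least $cN^{-s/q}$. ∎
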